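\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\weak}{\xrightarrow{\mathcal{D}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\begin{document}
\title{Renormalized limit laws for empirical optimal transport:\\ Countable spaces without weighted summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove limit laws for the empirical transport cost between countably supported measures in a regime where the dual solutions are not unique and do not form a Donsker class. The cost is centered at its mean, and the limit is a renormalized Gaussian supremum, which may exist even when the supremum itself is infinite. The known weighted summability condition is replaced by moments of order $2p$ and unweighted summability away from an exceptional compact set. On compact countable spaces no condition remains. A compact set is admissible as an exceptional set if and only if it has no Lipschitz map onto an interval. The method also yields limit laws for continuous measures with disconnected compact support in every dimension.
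\end{abstract}

\noindent MSC \textit{subject classification} Primary 60F05, 62E20; Secondary 49Q22, 60G15

\noindent\textit{Keywords} optimal transport, limit law, Kantorovich potential, Efron--Stein inequality

\section{Introduction}

Wasserstein distances compare probability measures through the cheapest way of moving one onto the other (see Villani, 2009). For $p\ge1$ and measures $r,s$ on a Polish metric space $(\X,d)$ they are defined by
\[
W_p^p(r,s)=\min_\pi\int d^p(x,y)\,d\pi(x,y),
\]
where $\pi$ runs through the couplings of $r$ and $s$. In statistics one or both measures are replaced by empirical measures $\hat r_n,\hat s_m$, and one asks for the limit distribution of the resulting cost.

Sommerfeld and Munk (2018) found this limit on finite spaces. It is the supremum of a Gaussian process over the dual solutions. Tameling, Sommerfeld and Munk (2017) passed to countable spaces under the condition
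\begin{equation}\label{eq:old}
\sum_x d^p(x,x_0)\sqrt{r_x}<\infty .
\end{equation}
Del Barrio, Gonz\'alez-Sanz and Loubes (2022) treated the semidiscrete problem. Hundrieser et al.\ (2022) obtained the same type of limit for bounded costs whose potentials form a Donsker class; on countable discrete spaces they assume $\sum_x\sqrt{r_x}<\infty$. All of these results rest on a delta method, and hence on weak convergence of the empirical process indexed by the potentials.

A second line of work centers the cost at its expectation. Del Barrio and Loubes (2019) and del Barrio, Gonz\'alez-Sanz and Loubes (2021) use the Efron--Stein inequality to obtain normal limits in any dimension. They need no Donsker property, but they need the dual solution to be unique up to constants. For disconnected supports this can fail (Staudt et al., 2022), and it fails for every non-degenerate $r=s$ with an isolated atom. On the real line with $p=1$, an explicit formula for the cost makes both assumptions unnecessary (del Barrio, Gin\'e and Matr\'an, 1999, Thm.~5.1; del Barrio et al., 2025, Thm.~2.1). We refer to the latter paper for a survey.

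In this paper we dispense with both assumptions on general countable metric spaces. It turns out that the weight $d^p(x,x_0)$ in \eqref{eq:old} is needed only to control the expected cost. For the fluctuations, moments of order $2p$ and $\sum_x\sqrt{r_x}<\infty$ suffice. Moreover, this series may diverge arbitrarily fast near a compact set, provided that no Lipschitz function maps this set onto an interval. In particular, a limit law holds for \emph{every} pair of measures on a compact countable metric space.

The paper is organized as follows. Section~\ref{sec:main} contains the main theorem, which covers one and two samples, and equal as well as different measures. When both measures satisfy \eqref{eq:old} it returns the limit law centered at the population cost. We then compare the conditions in examples and extend the result to continuous measures. In Section~\ref{sec:sharp} we show that neither the condition on the masses nor the one on the exceptional set can be weakened. Proofs are collected in Appendix~\ref{app}.

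\section{Distributional Limits}\label{sec:main}

\subsection{Dual solutions and Gaussian suprema}\label{sub:not}

We view a countable metric space as a subset of its completion. Thus $(\X,d)$ is complete and separable, $x_0\in\X$ is fixed, and the probability measures $r,s$ are carried by their sets of atoms $\X_r,\X_s$. We write $c=d^p$ and $r(f)=\int f\,dr$, and assume
\begin{equation}\label{eq:mom}
\sum_x d^{2p}(x,x_0)(r_x+s_x)<\infty .
\end{equation}
A pair $h=(f,g)$ of functions on $\X_r$ and $\X_s$ is \emph{feasible} if $f(x)+g(y)\le c(x,y)$ for all $x,y$. The set of dual solutions is
\[
\cS^*=\{(f,g)\text{ feasible and integrable}:\ r(f)+s(g)=W_p^p(r,s)\}.
\]
It is a non-empty subset of $L^2(r)\times L^2(s)$, see Appendix~\ref{app:dual}.

Let $\hat r_n,\hat s_m$ be the empirical measures of independent i.i.d.\ samples $X_1,\dots,X_n\sim r$ and $Y_1,\dots,Y_m\sim s$, where $m=m(n)\to\infty$. The one sample case is included as $m=\infty$, $\hat s_\infty=s$. We put $\rho_n=(1/n+1/m)^{-1/2}$, assume $\rho_n^2/n\to\alpha\in[0,1]$, and study
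\[
T_n=\rho_n\bigl(W_p^p(\hat r_n,\hat s_m)-W_p^p(r,s)\bigr).
\]

Let $G,H$ be independent Brownian bridges for $r$ and $s$, i.e., centered Gaussian processes on $L^2(r)$ and $L^2(s)$ with $\E G(f)G(f')=r(ff')-r(f)r(f')$, and likewise for $H$. Define
\[
\Gamma(f,g)=\sqrt\alpha\,G(f)+\sqrt{1-\alpha}\,H(g),\qquad Z=\sup_{\cS^*}\Gamma,
\]
where the supremum is taken over a countable $L^2$-dense subset. This is the limit in the works based on the delta method. In our setting it may be infinite, so we also need truncated versions. Enumerate $\X_r\cup\X_s$, and let $\cA_k$ be the partition of $\X$ into the first $k$ atoms and the remainder. Let $P_k,Q_k$ be the conditional expectations given $\cA_k$ under $r$ and $s$. Then
\[
\Gamma_k(f,g)=\Gamma(P_kf,Q_kg),\qquad Z_k=\max_{\cS^*}\Gamma_k
\]
involve only the finitely many variables $G(\one_A),H(\one_A)$, $A\in\cA_k$.

\subsection{Main Results}

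\begin{definition}
A compact metric space $C$ is \emph{thin} if there is no Lipschitz map from $C$ onto $[0,1]$.
\end{definition}

Equivalently, the Lebesgue measure $|w(C)|$ vanishes for every Lipschitz function $w\colon C\to\R$. Indeed, the $1$-Lipschitz function $t\mapsto|w(C)\cap(-\infty,t]|$ maps $w(C)$ onto $[0,|w(C)|]$. Compact sets which are countable, or have one-dimensional Hausdorff measure zero, are thin. So is the empty set, for which we put $d(x,\emptyset)=\infty$.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and assume \eqref{eq:mom}. Suppose that for some thin compact set $C\subset\X$
\begin{equation}\label{eq:new}
\sum_{x:\,d(x,C)>\delta}\sqrt{r_x}<\infty\qquad\text{for all }\delta>0 .
\end{equation}
If $p>1$ and $C\neq\emptyset$, suppose also that
\begin{equation}\label{eq:tail}
\sum_{y:\,d(y,x_0)>R}\sqrt{s_y}<\infty\qquad\text{for some }R .
\end{equation}
Then the following holds.
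\begin{enumerate}
\item[a)] The limit $Z^\circ=\lim_k(Z_k-\E Z_k)$ exists in $L^2$, and
\[
T_n-\E T_n\weak Z^\circ,\qquad \Var T_n\to\Var Z^\circ .
\]
\item[b)] $Z^\circ=0$ a.s.\ if and only if $\sqrt\alpha f$ and $\sqrt{1-\alpha}\,g$ are constant for all $(f,g)\in\cS^*$.
\item[c)] We have $\liminf_n\E T_n\ge\E Z$, and $Z^\circ=Z-\E Z$ if $\E Z<\infty$. Hence $T_n$ itself converges in distribution if and only if $\E T_n$ has a finite limit $\beta$, and then $T_n\weak Z+\beta-\E Z$.
\item[d)] If $r$ and $s$ both satisfy \eqref{eq:old}, then all assumptions hold with $C=\{x_0\}$, and $\E T_n\to\E Z<\infty$. In particular $T_n\weak Z$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:tail} is void on bounded spaces and follows from \eqref{eq:new} when $r=s$. Part d) is the limit law of Tameling et al.\ (2017, Thms.~2.1 a) and 2.4), with the supremum taken over all dual solutions. The new content lies in a)--c).

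\begin{rem}[The distance itself]
Since $W_p(\hat r_n,\hat s_m)\to W_p(r,s)$ in probability, a) gives $\E W_p^p(\hat r_n,\hat s_m)\to W_p^p(r,s)$. For $r\ne s$ the mean value theorem then yields
\[
\rho_n\Bigl(W_p(\hat r_n,\hat s_m)-\{\E W_p^p(\hat r_n,\hat s_m)\}^{1/p}\Bigr)\weak\tfrac1pW_p^{1-p}(r,s)\,Z^\circ .
\]
We do not address the estimation of the centering constant.
\end{rem}

\begin{rem}[Moments]\label{rem:mom}
The case $s=\delta_{x_0}$ shows that $r$ needs a moment of order $2p$. For $p=1$ and $m=\infty$, all parts of the theorem remain true if $s$ is only assumed to have a first moment (Appendix~\ref{app:proof}).

For $p>1$ a moment of order $p$ for $s$, as in Tameling et al.\ (2017, Thm.~2.1 b)), is not enough. Let $p=2$, and let $r$ and $s$ put mass proportional to $32^{-k}$ on the real numbers $2^k$ and $4^k$, respectively. Then $r$ satisfies \eqref{eq:old} and $s$ has a second moment. The monotone coupling is optimal, so every dual solution obeys
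\[
f(2^{k+1})-f(2^k)\le c(2^{k+1},4^k)-c(2^k,4^k)=3\cdot4^k-2\cdot8^k .
\]
Thus $f\notin L^2(r)$, and $G(f)$ is not defined.
\end{rem}

The proof of Theorem~\ref{thm:main}, given in Appendix~\ref{app:dual}--\ref{app:proof}, has three ingredients.
\begin{enumerate}
\item Let $u$ be the difference of an empirical and a population potential. Optimality gives an inequality for $\phi(u)$, for \emph{every} non-decreasing $\phi$. We take $\phi$ bounded and flat near $u(C)$. Then $\phi(u)$ is controlled by a Donsker class even though $u$ is not. The inequality reflects the lattice structure of the dual problem (Shapley and Shubik, 1971; see L\'eger and Sylvestre, 2025, for related comparison principles).
\item In the limit, these inequalities almost surely single out one dual solution. We show this by shifting the Gaussian process, in the spirit of the arguments of Aizenman and Wehr (1990) for random field models.
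\item The Efron--Stein inequality turns convergence of potentials into convergence of the cost. This idea is due to del Barrio and Loubes (2019). Here the limiting potential is random, so we compare the cost with an empirical version of $Z_k$ rather than with a linear statistic.
\end{enumerate}
That \eqref{eq:new} is needed for only one of the measures is akin to the lower complexity adaptation of Hundrieser, Staudt and Munk (2024).

\subsection{Comparison of conditions \eqref{eq:old} and \eqref{eq:new}}

\begin{example}[Compact countable spaces]
If $\X$ is compact and countable, take $C=\X$. Then a)--c) hold for all $r$, $s$ and $p$.
\end{example}

\begin{example}[Lattices]
Let $\X=\mathbb Z^D$ and $C=\emptyset$. By the Cauchy--Schwarz inequality, \eqref{eq:new} follows from any moment of order larger than $D$. Hence for $D<2p$ the moment assumption \eqref{eq:mom} alone is sufficient. For $r_x=s_x\propto(1+|x|)^{-\gamma}$, condition \eqref{eq:old} means $\gamma>2p+2D$, whereas Theorem~\ref{thm:main} needs $\gamma>D+\max(2p,D)$.
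\end{example}

The next example shows that the centering cannot be avoided.

\begin{example}[Stars]
Join points $x_k$, $k\ge1$, to a root $x_0$ by edges of lengths $w_k\to0$. This tree is compact. Let $p=1$, $r=s$, $m=\infty$ and $G_k=G(\one_{\{x_k\}})$. Then $T_n=\sqrt n\sum_kw_k|\hat r_{n,x_k}-r_{x_k}|$. By the Efron--Stein inequality the terms with $k>K$ contribute a variance of at most $2\sum_{k>K}w_k^2r_{x_k}$. Hence $Z^\circ$ is distributed as
\[
\sum_kw_k\bigl(|G_k|-\E|G_k|\bigr).
\]
If $\sum_kw_k\sqrt{r_{x_k}}=\infty$, then $\E T_n\to\infty$ by Fatou's lemma, and so $T_n\to\infty$ in probability.
\end{example}

\subsection{Continuous distributions}

Now let $\X$ be compact, let $r,s$ be arbitrary Borel probability measures, and replace $W_p^p$ by the transport cost for a continuous cost function $c\ge0$. We keep the notation of Section~\ref{sub:not} with three changes: $\X_r,\X_s$ are the topological supports, $\cS^*$ consists of the continuous dual solutions, and $(\cA_k)$ is a refining sequence of finite Borel partitions with mesh tending to zero. Let $\cH$ be the set of pairs with
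\begin{equation}\label{eq:conj}
f(x)=\min_{y\in\X_s}\{c(x,y)-g(y)\},\quad g(y)=\min_{x\in\X_r}\{c(x,y)-f(x)\},\quad\max g=0 .
\end{equation}

\begin{theorem}\label{thm:cont}
Suppose that there is a closed set $C\subset\X_r$ such that
\begin{enumerate}
\item[(i)] $|(f-f')(C)|=0$ for all $(f,g),(f',g')\in\cS^*$,
\item[(ii)] $\{f\one_{\{d(\cdot,C)>\delta\}}:(f,g)\in\cH\}$ is $r$-Donsker for every $\delta>0$.
\end{enumerate}
Then assertions a)--c) of Theorem~\ref{thm:main} hold.
\end{theorem}

For $C=\emptyset$ this is the Donsker assumption of Hundrieser et al.\ (2022). For $C=\X_r$ condition (ii) is void, and (i) is a weakening of dual uniqueness.

\begin{example}[Disconnected supports]
Let $\X\subset\R^D$ be compact, $D$ arbitrary, and $c(x,y)=|x-y|^p$ with $p>1$. Suppose that $\X_r$ is a finite or countable union of points and of closures of connected open sets. Then Theorem~\ref{thm:cont} applies with $C=\X_r$ for every $s$. This follows from the usual gradient argument. Potentials $f,f'$ are Lipschitz. At an interior point $x$ where both are differentiable, both gradients equal $\nabla_xc(x,y)$, for any $(x,y)$ in the support of an optimal coupling. So $f-f'$ is constant on each piece and has countable range. For compact supports, this removes the connectedness assumption from the limit theorem of del Barrio, Gonz\'alez-Sanz and Loubes (2021) for these costs, with $Z^\circ$ in place of the normal limit.
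\end{example}

\section{Sharpness of the Conditions}\label{sec:sharp}

One might hope that centering always produces a limit law. The following theorem shows that it does not.

\begin{theorem}\label{thm:sharp}
Let $p\ge1$, and let $q_i>0$ satisfy $\sum_iq_i=1$ and $\sum_i\sqrt{q_i}=\infty$. There are a bounded space $\X$ and distinct points $x_i,y_i\in\X$ such that, for $r=\sum_iq_i\delta_{x_i}$ and $s=\sum_iq_i\delta_{y_i}$, the sequence
\[
\sqrt n\,W_p^p(\hat r_n,s)-b_n
\]
does not converge in distribution for any choice of constants $b_n$. Either of the following can be arranged.
\begin{enumerate}
\item[a)] $\X$ is countable and all non-zero distances are at least $1$.
\item[b)] $\X$ is compact and contains a prescribed compact space $C$ which is not thin, and $d(x_i,C)\to0$. In particular \eqref{eq:mom}--\eqref{eq:tail} hold.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Together with Theorem~\ref{thm:main} it gives two characterizations. A sequence of masses $(r_x)$ guarantees a centered limit law, for all metrics and all $s$ subject to \eqref{eq:mom}, if and only if $\sum_x\sqrt{r_x}<\infty$. A compact space can serve as the exceptional set in Theorem~\ref{thm:main} if and only if it is thin. We do not claim that \eqref{eq:new} is necessary for each individual pair $(r,s)$.

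\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27.
\item del Barrio, E., Gonz\'alez-Sanz, A. and Loubes, J.-M. (2021). Central limit theorems for general transportation costs. arXiv:2102.06379.
\item del Barrio, E., Gonz\'alez-Sanz, A. and Loubes, J.-M. (2022). Central limit theorems for semidiscrete Wasserstein distances. arXiv:2202.06380.
\item del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.
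\item del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47.
\item Hundrieser, S., Klatt, M., Staudt, T. and Munk, A. (2022). A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.
\item Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60.
\item L\'eger, F. and Sylvestre, M. (2025). A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884.
\item Pisier, G. (2016). \emph{Martingales in Banach Spaces}. Cambridge University Press.
\item Shapley, L. S. and Shubik, M. (1971). The assignment game I: The core. \emph{Int. J. Game Theory} 1.
\item Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80.
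\item Staudt, T., Hundrieser, S. and Munk, A. (2022). On the uniqueness of Kantorovich potentials. arXiv:2201.08316.
\item Tameling, C., Sommerfeld, M. and Munk, A. (2017). Empirical optimal transport on countable metric spaces: Distributional limits and statistical applications. arXiv:1707.00973.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{list}}

\appendix
\section{Proofs}\label{app}

We prove Theorem~\ref{thm:main} (case I) and Theorem~\ref{thm:cont} (case II) together. Fix an optimal coupling $\pi$ of $r$ and $s$. Let $\Omega$ be its set of atoms in case I and its topological support in case II. In both cases $\Omega$ projects onto $\X_r$ and onto $\X_s$. Functions of $x\in\X_r$ or of $y\in\X_s$ are also regarded as functions on $\Omega$.

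\subsection{Order properties of dual solutions}\label{app:dual}

We use Kantorovich duality in the following form (Villani, 2009, Thm.~5.10). If a continuous cost on a product of Polish spaces satisfies $|c(x,y)|\le a(x)+b(y)$ with continuous integrable $a,b$, then the primal and dual optima are attained and equal. Consequently a feasible integrable pair, continuous in case II, belongs to $\cS^*$ if and only if $f(x)+g(y)=c(x,y)$ on $\Omega$.

In case I put $a=b=2^{p-1}d^p(\cdot,x_0)$, so that
\begin{equation}\label{eq:ab}
|c(x,y)|\le a(x)+b(y),\qquad a\in L^2(r),\quad b\in L^2(s).
\end{equation}
Let $\cH$ be the set of feasible pairs with $-\infty\le f\le a$ and $-\infty\le g\le b$. It is compact and metrizable under pointwise convergence. A feasible pair with $f,g\not\equiv-\infty$ has $\sup(f-a)+\sup(g-b)\le0$, so some shift $(f+t,g-t)$ lies in $\cH$. In case II the set $\cH$ from \eqref{eq:conj} is compact in the uniform norm, by the Arzel\`a--Ascoli theorem.

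In both cases $\cH$ contains a dual solution for $(\hat r_n,\hat s_m)$. In case I we extend a solution by $-\infty$ at unobserved atoms, and in case II we take $c$-transforms. Moreover, every element of $\cS^*$ has a shift in $\cS:=\cS^*\cap\cH$.

In case I, each $(f,g)\in\cS$ satisfies $-a(x)-2b(y)\le f(x)\le a(x)$ on $\Omega$. Hence
\[
|f|\le F:=a+2\E_\pi[\,b\mid x\,]\in L^2(r),
\]
and there is an analogous envelope for $g$. In case II the envelopes can be taken constant. By dominated convergence, $\cS$ is compact and convergence in $\cS$ implies convergence in $L^2(r)\times L^2(s)$. All linear functionals that we maximize vanish on constants, so their maxima over $\cS$ and $\cS^*$ agree.

For $j\ge1$ let $\Phi_j$ be the set of non-decreasing $1$-Lipschitz functions $\phi$ which are constant on $[-\infty,-j]$ and on $[j,\infty]$ and satisfy
\[
\phi(0)=0,\qquad|\phi(t)-t|\le1/j\quad\text{for }|t|\le j .
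\]
It is compact in the uniform norm. For a Borel set $N$ with $|N|\le1/j$ it contains $\phi_N(t)=\int_0^t\one_{[-j,j]\setminus N}$.

Given $h=(f,g)\in\cH$ and $h'=(f',g')\in\cS$, we always write
\[
u=f-f',\qquad v=g'-g .
\]

\begin{lem}\label{lem:order}
Let $h\in\cH$, $h'\in\cS$ and $\phi\in\Phi_j$.
\begin{enumerate}
\item[(i)] $u\le v$ on $\Omega$, with equality if $h\in\cS$.
\item[(ii)] If $h$ is a dual solution for $(\hat r_n,\hat s_m)$, then $\hat r_n(\phi(u))\ge\hat s_m(\phi(v))$.
\item[(iii)] If $h\in\cS$ and $e=(\phi(u),-\phi(v))$, then $h'+e$ and $h-e$ belong to $\cS^*$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $u(x)-v(y)=[f(x)+g(y)]-[f'(x)+g'(y)]$. On $\Omega$ the second bracket equals $c(x,y)$, which gives (i). In (ii) the first bracket equals $c(x,y)$ almost everywhere for an optimal coupling of $\hat r_n$ and $\hat s_m$. There $\phi(u(x))\ge\phi(v(y))$, and we integrate. For (iii), note that $\phi(u(x))-\phi(v(y))=\theta\,(u(x)-v(y))$ with some $\theta=\theta(x,y)\in[0,1]$. So for each of the two new pairs, the sum of the components at $(x,y)$ is a convex combination of the two brackets. It is at most $c(x,y)$, with equality on $\Omega$.
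\end{proof}

\subsection{Reduction to Donsker classes}

We call a class $\Psi$ of measurable functions on $\Omega$ a \emph{test class} if it is $\pi$-Donsker, has an envelope in $L^2(\pi)$, and is compact and metrizable under pointwise convergence. Pointwise convergence in $\Psi$ implies convergence in $L^2(\pi)$. Hence the empirical process of $\pi$ converges weakly in the separable Banach space $\mathcal C(\Psi)$ of continuous functions on $\Psi$.

The basic example is built from a countable partition of $\Omega$ and numbers $a_A\ge0$ with $\sum_Aa_A\sqrt{\pi(A)}<\infty$:
\begin{equation}\label{eq:box}
\Psi=\Bigl\{\sum_At_A\one_A:\ |t_A|\le a_A\Bigr\}.
\end{equation}
It is Donsker by the finite-dimensional central limit theorem, because any family of cells contributes at most its part of the series $\sum a_A\sqrt{\pi(A)}$ to the expected supremum of the empirical process.

\begin{lem}\label{lem:test}
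For each $j\ge1$ there are a test class $\Psi_j$ and a neighborhood $\mathcal N_j$ of $\cS$ in $\cH$ with the following property. For all $h\in\mathcal N_j$ and $h'\in\cS$ there exist $\phi\in\Phi_j$ and $\psi\in\Psi_j$ such that
\begin{equation}\label{eq:sand}
\phi(u)\le\psi\le\phi(v)\qquad\text{on }\Omega .
\end{equation}
\end{lem}

\begin{proof}
We make two preliminary observations. First, let $\mathcal W$ be a uniformly compact family of continuous functions on $C$ whose ranges are null sets. Then there is $\delta>0$ such that
\begin{equation}\label{eq:N}
N(w):=w(C)+[-3\delta,3\delta]\quad\text{satisfies}\quad|N(w)|\le1/j\quad\text{for all }w\in\mathcal W .
\end{equation}
Indeed, each $w(C)$ is compact and null, so $|w(C)+[-4\delta_w,4\delta_w]|\le1/j$ for some $\delta_w>0$. Cover $\mathcal W$ by finitely many balls with centers $w$ and radii $\delta_w$, and take the smallest radius.

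Second, for $\eta>0$ the set $\{d(\cdot,C)\le\eta\}$ has a finite Borel partition $(U_i)$ in which $U_i$ lies within distance $2\eta$ of a point $z_i\in C$.

\emph{Case I, $C=\emptyset$.} Take $\mathcal N_j=\cH$, $\phi=\phi_\emptyset$ and $\psi=\phi(u)$. Let $\Psi_j$ be the class \eqref{eq:box} with $a_A=j$ for the partition according to the value of $x$.

\emph{Case I, $C\ne\emptyset$.} Put $V=\X_s$ if $p=1$. If $p>1$, put $V=\{y\in\X_s:d(y,x_0)\le R\}$, with $R$ as in \eqref{eq:tail} and so large that $V\ne\emptyset$. The functions $c(\cdot,y)$, $y\in V$, are uniformly Lipschitz on each bounded set. Let $L$ be a common constant on $\{d(\cdot,C)\le1\}$. Fix $x^*\in\X_r$ and $y^*\in V$, and let $\mathcal N_j$ consist of the pairs for which $f(x^*)$ and $g(y^*)$ are finite. For such a pair define
\[
\tilde f(x)=\inf_{y\in V}\{c(x,y)-g(y)\},\qquad x\in\X .
\]
This function is finite at $x^*$. Hence it is finite everywhere, and it is $L$-Lipschitz on $\{d(\cdot,C)\le1\}$. For $(x,y)\in\Omega$ with $y\in V$ we have $f(x)\le\tilde f(x)\le c(x,y)-g(y)$, and for $h'$ both inequalities are equalities. Thus $w=\tilde f-\tilde f'$ satisfies $u(x)\le w(x)\le v(y)$ at these points.

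The $2L$-Lipschitz functions on $C$ form a compact family modulo constants, and $C$ is thin. So \eqref{eq:N} holds for all of them with one $\delta$. Choose $\eta\le1$ with $4L\eta\le\delta$, and put $\phi=\phi_{N(w)}$. Then $w(U_i)\subset[w(z_i)-\delta,w(z_i)+\delta]$, so $\phi(w)$ is constant on each $U_i$. Define
\[
\psi(x,y)=\begin{cases}\phi(w(x)),&y\in V,\\ \phi(v(y)),&y\notin V.\end{cases}
\]
Then \eqref{eq:sand} holds and $|\psi|\le j$. Moreover $\psi$ is constant on the cells
\[
\{x\in U_i,\ y\in V\},\qquad\{x=x',\ y\in V\}\ \ (d(x',C)>\eta),\qquad\{y=y'\}\ \ (y'\notin V).
\]
This partition does not depend on $h,h'$, and $\sum_A\sqrt{\pi(A)}<\infty$ by \eqref{eq:new} and \eqref{eq:tail}. Take for $\Psi_j$ the class \eqref{eq:box} with $a_A=j$.

\emph{Case II.} Apply \eqref{eq:N} to $\mathcal W=\{(f-f')|_C:h,h'\in\cS\}$, and choose a finite $\delta$-net $\mathcal W_0\subset\mathcal W$. Let $\mathcal N_j$ be the $\delta$-neighborhood of $\cS$. By equicontinuity there is $\eta$ such that every $u$ varies by at most $\delta$ over distances up to $2\eta$. Given $h\in\mathcal N_j$ and $h'\in\cS$, some $w\in\mathcal W_0$ is within $2\delta$ of $u$ on $C$. Then $\psi=\phi_{N(w)}(u)$ satisfies \eqref{eq:sand} and is constant on each $U_i$. Hence it lies in the class $\Psi_j$ of all functions
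\[
\phi_{N(w)}\bigl((f-f')\one_{\{d(\cdot,C)>\eta\}}\bigr)+\sum_it_i\one_{U_i},\qquad w\in\mathcal W_0,\ h,h'\in\cH,\ |t_i|\le j .
\]
(If $C=\emptyset$, there are no $U_i$ and $N(w)=\emptyset$.) This class is uniformly compact. It is Donsker by assumption (ii), since sums, finite unions and compositions with a fixed Lipschitz function preserve the Donsker property of bounded classes (van der Vaart and Wellner, 1996, Section~2.10).
\end{proof}

\subsection{Selection of one dual solution}\label{app:select}

\paragraph{A coupling.}
Extend each $X_i$ and each $Y_i$ to a pair with law $\pi$, keeping all pairs independent. Let $\hat\pi_n$ and $\check\pi_m$ be the empirical measures of the two samples of pairs, with $\check\pi_\infty=\pi$. The first marginal of $\hat\pi_n$ is $\hat r_n$, and the second marginal of $\check\pi_m$ is $\hat s_m$. Extend $G$ and $H$ to independent Brownian bridges for $\pi$, and put
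\[
\mathbb G_n=\rho_n(\hat\pi_n-\pi),\qquad\mathbb H_n=\rho_n(\check\pi_m-\pi),\qquad\Gamma^n(f,g)=\mathbb G_n(f)+\mathbb H_n(g),
\]
\[
\mathbb B_n=\rho_n(\hat\pi_n-\check\pi_m),\qquad B=\sqrt\alpha\,G-\sqrt{1-\alpha}\,H .
\]

Fix $h^0=(f^0,g^0)\in\cS$. The pair $(\mathbb G_n,\mathbb H_n)$ converges weakly to $(\sqrt\alpha G,\sqrt{1-\alpha}H)$, jointly in all spaces $\mathcal C(\Psi_j)$ and at countably many further functions. As these we take $f^0$, $g^0$, the indicators of the cells of all $\cA_k$ in either coordinate, and in case I also $a$ and $b$.

We also consider the two \emph{modified samples}, in which the first pair of the first sample, or of the second sample if $m<\infty$, is replaced by an independent copy. Their processes differ from the original ones by $o_P(1)$, so they converge jointly with them to the same limit. By Skorokhod's representation theorem we may assume that all these convergences hold almost surely. The samples themselves are recovered for each $n$ from their conditional law given the processes. From now on we work on this probability space.

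Let $\Psi_j^*$ be the closed subset of those $\psi\in\Psi_j$ which agree $\pi$-a.e.\ both with a function of $x$ and with a function of $y$. For such $\psi$ put $B_k(\psi)=\Gamma_k(\psi,-\psi)$. Let $\cG_k$ be generated by $G(\one_A(x))$ and $H(\one_A(y))$, $A\in\cA_k$. By orthogonality,
\[
\Gamma_k(h)=\E[\Gamma(h)\mid\cG_k],\qquad B_k=\E[B\mid\cG_k]\quad\text{in }\mathcal C(\Psi_j^*).
\]
Conditional expectations of an integrable random element of a separable Banach space converge a.s.\ in norm along a filtration (Pisier, 2016, Chapter~1). The Gaussian element $B$ is integrable, and $B_k(\psi)\to B(\psi)$ in $L^2$ for each $\psi\in\Psi_j^*$. Therefore
\begin{equation}\label{eq:mart}
\sup_{\Psi_j^*}|B_k-B|\to0\quad\text{a.s.\ as }k\to\infty,\text{ for every }j .
\end{equation}

\begin{definition}
A pair $h\in\cS$ is a \emph{ground state} for a realization of $B$ if for all $j\ge1$ and $h'\in\cS$ there is $\phi\in\Phi_j$ with $\phi(u)\in\Psi_j^*$ and $B(\phi(u))\ge0$.
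\end{definition}

\begin{lem}\label{lem:limit}
Almost surely, all limit points of the following sequences are ground states:
\begin{enumerate}
\item[(i)] any sequence $h_n\in\cH$ of dual solutions for the original or for a modified sample,
\item[(ii)] any sequence $h^k\in\cS$ of maximizers of $\Gamma_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $h_n\to h$ along a subsequence. Since $\rho_n\to\infty$, the empirical masses of all cells converge to their population values, and so do the empirical integrals of $f^0,g^0$ and, in case I, of $a,b$. Hence
\[
r(f)+s(g)\ge\limsup\{\hat r_n(f_n)+\hat s_m(g_n)\}\ge\lim\{\hat r_n(f^0)+\hat s_m(g^0)\}=r(f^0)+s(g^0).
\]
In case I the first inequality is Fatou's lemma for the non-negative terms $\hat r_{n,x}(a-f_n)(x)$ and $\hat s_{m,y}(b-g_n)(y)$. In case II it follows from uniform convergence of $h_n$ and weak convergence of the empirical measures. So $h\in\cS$.

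Fix $j$ and $h'$. Eventually $h_n\in\mathcal N_j$, and Lemma~\ref{lem:test} provides $\phi_n$ and $\psi_n$. By Lemma~\ref{lem:order}(ii),
\[
\mathbb B_n(\psi_n)\ge\rho_n\{\hat r_n(\phi_n(u_n))-\hat s_m(\phi_n(v_n))\}\ge0 .
\]
Along a further subsequence $\phi_n\to\phi$ in $\Phi_j$ and $\psi_n\to\psi$ in $\Psi_j$, so $B(\psi)\ge0$. Inequality \eqref{eq:sand} passes to the limit, and $u=v$ on $\Omega$. Thus $\psi=\phi(u)=\phi(v)\in\Psi_j^*$.

(ii) Lemma~\ref{lem:test} for $h^k$ and $h'$ gives $\psi_k=\phi_k(u_k)=\phi_k(v_k)\in\Psi_j^*$. Comparing $h^k$ with the pair $h^k-e$ from Lemma~\ref{lem:order}(iii) yields $B_k(\psi_k)\ge0$. Now pass to the limit as in (i), using \eqref{eq:mart}.
\end{proof}

In particular, ground states exist almost surely.

\begin{lem}\label{lem:unique}
Almost surely, any two ground states differ by a constant shift.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the countable family of the functionals
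\[
\ell(f,g)=r\bigl((\one_A-r(A))f\bigr)\ \ \text{if }\alpha>0,\qquad\ell(f,g)=s\bigl((\one_A-s(A))g\bigr)\ \ \text{if }\alpha<1,
\]
where $A$ is a union of cells of some $\cA_k$. If $h,h'\in\cS$ agree under all $\ell\in\mathcal L$, then $u$ or $v$ is constant. Since $u=v$ on $\Omega$, the pairs then differ by a shift. So it suffices to show that each $\ell\in\mathcal L$ is a.s.\ constant on the ground states.

Fix $\ell$ and put $Z_k(t)=\max_{\cS}(\Gamma_k+t\ell)$. Let $D_k(t)$ be the right derivative of this convex function. It is the largest value of $\ell$ on the set of maximizers, it is non-decreasing in $t$, and $|D_k(t)|\le\max_\cS|\ell|$.

Let $h'$ be a maximizer with $\ell(h')=D_k(t)$. Let $h\in\cS$ and $\phi\in\Phi_j$ be such that $\phi(u)\in\Psi_j^*$. Comparing $h'$ with the pair $h'+e$ from Lemma~\ref{lem:order}(iii) gives $B_k(\phi(u))+t\ell(e)\le0$. Furthermore
\[
|\ell(h-h')-\ell(e)|\le\pi(|u-\phi(u)|)\le\varepsilon_j:=1/j+r\bigl((2F-j)_+\bigr),
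\]
and $\varepsilon_j\to0$. Hence
\begin{equation}\label{eq:key}
t\bigl(\ell(h)-D_k(t)\bigr)\le|t|\varepsilon_j-B_k(\phi(u)).
\end{equation}
If $h$ is a ground state, we can choose $\phi$ so that the right side is at most $|t|\varepsilon_j+\sup_{\Psi_j^*}|B_k-B|$. Let $k\to\infty$ and then $j\to\infty$. For all ground states $h$ and all $t>0$ we obtain
\begin{equation}\label{eq:interval}
\limsup_kD_k(-t)\le\ell(h)\le\liminf_kD_k(t).
\end{equation}

Suppose that $\ell$ is of the first kind; the other case is symmetric. For large $k$, replacing $\Gamma_k$ by $\Gamma_k+t\ell$ amounts to adding $\tau\,\E[G(\one_A)G(\one_{A'})]$ to each $G(\one_{A'})$, $A'\in\cA_k$, where $\tau=t/\sqrt\alpha$. This shift of a Gaussian vector corresponds to the change of measure with density
\begin{equation}\label{eq:CM}
M_t=\exp\bigl(\tau G(\one_A)-\tfrac12\tau^2r(A)(1-r(A))\bigr),
\end{equation}
which does not depend on $k$. By Fatou's lemma, the expected length of the interval in \eqref{eq:interval} is at most
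\[
\liminf_k\E[D_k(t)-D_k(-t)]\le\max_\cS|\ell|\cdot\E|M_t-M_{-t}| .
\]
This tends to zero as $t\downarrow0$. So the infimum of these lengths over $t=1,\frac12,\frac13,\dots$ vanishes almost surely.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:cont}}\label{app:proof}

\paragraph{Part a).}
Put $Z_{n,k}=\max_{\cS}\Gamma^n(P_kf,Q_kg)$. For fixed $k$, the objective is a linear combination of finitely many cell fluctuations, with coefficients bounded on $\cS$. These fluctuations converge a.s.\ and have bounded fourth moments. So the objective converges to $\Gamma_k$ uniformly on $\cS$, and $Z_{n,k}\to Z_k$ a.s.\ and in $L^2$. We claim that
\begin{equation}\label{eq:var}
\lim_{k\to\infty}\limsup_{n\to\infty}\Var(T_n-Z_{n,k})=0 .
\end{equation}
Granting this, the triangle inequality shows that $Z_k-\E Z_k$ is a Cauchy sequence in $L^2$ and that $T_n-\E T_n$ converges in $L^2$ to its limit. This is a).

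Mark by $\dagger$ the quantities computed after $X_1$ has been replaced by its copy $X_1^\dagger$. Let
\[
\Delta_{n,k}=\frac n{\rho_n}\bigl\{(T_n^\dagger-T_n)-(Z_{n,k}^\dagger-Z_{n,k})\bigr\}.
\]
Define $\tilde\Delta_{n,k}$ in the same way with $Y_1$ and $m$, and put $\tilde\Delta_{n,k}=0$ if $m=\infty$. The Efron--Stein inequality (Boucheron et al., 2013, Thm.~3.1) bounds a variance by half the sum of the expected squared changes caused by resampling one variable. Since $\rho_n^2\le\min(n,m)$, it gives
\[
\Var(T_n-Z_{n,k})\le\tfrac12\E\Delta_{n,k}^2+\tfrac12\E\tilde\Delta_{n,k}^2 .
\]
We treat $\Delta_{n,k}$; the argument for $\tilde\Delta_{n,k}$ is the same with $g$ in place of $f$.

\emph{Convergence in probability.} Let $h_n,h_n^\dagger\in\cH$ be dual solutions for the two samples. Let $h_{n,k},h_{n,k}^\dagger\in\cS$ attain $Z_{n,k},Z_{n,k}^\dagger$. Write $\partial f=f(X_1^\dagger)-f(X_1)$. Inserting each optimizer into the other problem gives
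\begin{equation}\label{eq:incr}
\begin{gathered}
\partial f_n\le\frac n{\rho_n}(T_n^\dagger-T_n)\le\partial f_n^\dagger,\\
\partial P_kf_{n,k}\le\frac n{\rho_n}(Z_{n,k}^\dagger-Z_{n,k})\le\partial P_kf_{n,k}^\dagger .
\end{gathered}
\end{equation}
In case I let $K\subset\X_r$ be finite. In case II let $K$ be $\X_r$ without the $r$-null cells of the partitions $\cA_k$. In both cases $P_kf\to f$ uniformly on $K$ and uniformly over $\cS$.

Fix a realization outside a null set, and let $(f^*,g^*)$ be a ground state. By compactness and Lemmas~\ref{lem:limit}(i) and \ref{lem:unique}, the oscillations of $f_n-f^*$ and $f_n^\dagger-f^*$ on $K$ tend to zero. For fixed $k$, all limit points of $h_{n,k}$ and $h_{n,k}^\dagger$ maximize $\Gamma_k$. By Lemmas~\ref{lem:limit}(ii) and \ref{lem:unique}, the oscillation of $P_kf-f^*$ on $K$ tends to zero as $k\to\infty$, uniformly over the maximizers $(f,g)$ of $\Gamma_k$. Hence \eqref{eq:incr} yields
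\[
\lim_k\limsup_n|\Delta_{n,k}|\,\one\{X_1,X_1^\dagger\in K\}=0\quad\text{a.s.}
\]
Since $r(K)$ can be taken arbitrarily close to one, $\lim_k\limsup_nP(|\Delta_{n,k}|>\varepsilon)=0$ for all $\varepsilon>0$.

\emph{Uniform integrability.} To obtain \eqref{eq:var} it remains to show that the family $(\Delta_{n,k}^2)_{n,k}$ is uniformly integrable. In case II it is bounded, by \eqref{eq:incr}.

In case I the second increment in \eqref{eq:incr} is at most $P_kF(X_1)+P_kF(X_1^\dagger)$ in absolute value. For the first, choose an optimal coupling $\hat\gamma$ as a function of $(\hat r_n,\hat s_m)$. Given the data, draw $Y^*$ from $\hat\gamma(\cdot\mid X_1)$. Conditionally on $(\hat r_n,\hat s_m)$ the point $X_1$ has law $\hat r_n$, so $Y^*$ has unconditional law $s$. If the mass $1/n$ of the first observation is sent to the same destinations from $X_1^\dagger$ instead, then \eqref{eq:ab} gives
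\[
\frac n{\rho_n}(T_n^\dagger-T_n)\le a(X_1)+a(X_1^\dagger)+2\,\E[b(Y^*)\mid\text{data}] .
\]
The left side has a symmetric law. All our bounds are sums of conditional expectations of variables with fixed square integrable laws. By Jensen's inequality their squares are uniformly integrable. This proves \eqref{eq:var}.

\paragraph{Part b).}
If the stated functions are constant, then $Z_k=0$ for all $k$. Conversely, let $Z^\circ=0$ and $\ell\in\mathcal L$. The change of measure \eqref{eq:CM} shows that $Z_k(t)-\E Z_k\to0$ in probability for every $t$. Since $D_k(t)\le Z_k(t+1)-Z_k(t)$, we get $\liminf_kD_k(t)\le0$ a.s.\ for all integers $t\ge1$. For any $h\in\cS$, Lemma~\ref{lem:test} provides a $\phi$ to which \eqref{eq:key} applies. Together with \eqref{eq:mart} this gives
\[
\ell(h)\le\varepsilon_j+t^{-1}\sup_{\Psi_j^*}|B| .
\]
Let $t\to\infty$ and then $j\to\infty$ to obtain $\ell(h)\le0$. As $\mathcal L=-\mathcal L$, all $\ell\in\mathcal L$ vanish on $\cS$, which is the claim.

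\paragraph{Part c).}
We have $Z_k\le\E[Z\mid\cG_k]$. Moreover $\Gamma_k(h)\to\Gamma(h)$ a.s.\ for each $h$, so $\liminf_kZ_k\ge Z$ a.s. Fatou's lemma for $Z_k-\Gamma_k(h^0)\ge0$ now gives $\E Z_k\to\E Z\in[0,\infty]$. If $\E Z<\infty$, then $\E[Z\mid\cG_k]\to Z$. Hence $Z_k\to Z$ a.s.\ and $Z^\circ=Z-\E Z$.

Next, $T_n\ge\Gamma^n(h)$ for all $h\in\cS$ by weak duality. Conditioning on the cells of $\cA_k$ which contain the observations gives $\E T_n\ge\E Z_{n,k}$. Let $n\to\infty$ and then $k\to\infty$ to get $\liminf_n\E T_n\ge\E Z$. The last assertion follows from a).

\paragraph{Part d).}
Condition \eqref{eq:old} for $r$ and $s$ implies \eqref{eq:mom}, since $\ell^1\subset\ell^2$. It also implies \eqref{eq:new} with $C=\{x_0\}$, and \eqref{eq:tail}.

Take $h'=h^0$ and any $h\in\cH$, and recall that $a=b$. As $c\ge0$, on $\Omega$ we have $f^0(x)\ge-a(y)$ and $g^0(y)\ge-a(x)$. Hence $u(x)\le a(x)+a(y)$ and $v(y)\ge-a(x)-a(y)$ there. Define
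\begin{equation}\label{eq:psi0}
\psi(x,y)=\begin{cases}\max\{u(x),-2a(x)\},&a(y)\le a(x),\\ \min\{v(y),2a(y)\},&a(y)>a(x).\end{cases}
\end{equation}
Then $u\le\psi\le v$ on $\Omega$. In the first region $\psi$ depends only on $x$ and $|\psi|\le2a(x)$. In the second it depends only on $y$ and $|\psi|\le2a(y)$. By \eqref{eq:old} for $r$ and $s$, all these functions lie in one test class $\Psi_0$ of the form \eqref{eq:box}. We include $\Psi_0$ in the coupling of Appendix~\ref{app:select}, so that \eqref{eq:mart} also holds for $j=0$.

If $h\in\cS$, then $\psi=u=v\in\Psi_0^*$ and $\Gamma_k(h)=\Gamma_k(h^0)+B_k(\psi)$. Thus $\E Z_k\le\E\sup_{\Psi_0^*}|B|<\infty$. By the proof of c), $\E Z<\infty$ and $Z_k\to Z$ a.s. For empirical dual solutions $h_n$ we have
\[
T_n=\Gamma^n(h^0)+\rho_n\{\hat r_n(u_n)-\hat s_m(v_n)\}\le\Gamma^n(h^0)+\mathbb B_n(\psi_n).
\]
Along any subsequence with $h_n\to h\in\cS$, the right side tends to
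\[
\Gamma(h^0)+B(\psi)=\lim_k\Gamma_k(h)\le Z .
\]
Hence $\limsup_nT_n\le Z$ a.s. Since $T_n-\E T_n\to Z-\E Z$ in probability, it follows that $\limsup_n\E T_n\le\E Z$. Part c) completes the proof. \qed

\medskip
For the claim on $p=1$, $m=\infty$ in Remark~\ref{rem:mom}, replace $c$ by $d(x,y)-d(x_0,y)$. This changes neither $T_n$ nor the first components of the dual solutions, and \eqref{eq:ab} holds with $a=d(\cdot,x_0)$ and $b=0$. The proof of a)--c) is unchanged. In d) we now have $u\le2a(x)$ and $v\ge-2a(x)$ on $\Omega$, so the first line of \eqref{eq:psi0} can be used on all of $\Omega$.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We construct a problem in which successive groups of light atoms force the empirical potential to be alternately steep and flat.

\paragraph{A class of functions.}
Let $\sigma^2=q_1(1-q_1)$, and choose $N_0\ge2$ with $\eta:=\sum_{i>N_0}q_i\le\sigma^2/25$. Call the indices $i\le N_0$ anchors. Put $z_1=1$, and $z_i=0$ for the other anchors. The remaining indices will be split into consecutive finite blocks $I_1,I_2,\dots$. Let $M_j=1$ for a) and $M_j=j$ for b). Each $i\in I_j$ will be assigned one interval $[z_i,z_i+\delta_i]$ from the division of $[0,1]$ into $M_j$ intervals of length $\delta_i=1/M_j$.

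Let $\cF$ be the set of sequences $f$ for which there is a non-decreasing $1$-Lipschitz function $\varphi$ on $[0,1]$ such that
\[
\begin{aligned}
f_i&=\varphi(z_i)&&\text{for anchors},\\
\varphi(z_i)\le f_i&\le\varphi(z_i+\delta_i)&&\text{in odd blocks},\\
\varphi(z_i+\delta_i)-\delta_i\le f_i&\le\varphi(z_i)&&\text{in even blocks}.
\end{aligned}
\]
Put $t(f)=f_1-f_2=\varphi(1)-\varphi(0)\in[0,1]$. All values $f_i$ lie in $[\varphi(1)-1,\varphi(1)]$. Let $\hat q_n$ be the empirical measure of an i.i.d.\ sample from $q$, and define
\[
\xi_i=\sqrt n(\hat q_{n,i}-q_i),\qquad V_n=\max_{f\in\cF}\sum_i\xi_if_i .
\]

\paragraph{Choice of the blocks.}
Suppose that the indices up to $N$ have been used by the anchors and $I_1,\dots,I_{j-1}$. Split the others into sets $J_1,\dots,J_{M_j}$, on each of which $\sum\sqrt{q_i}$ diverges. By Fatou's lemma, the sums $\sum_{J_l}(\xi_i)_+$ and $\sum_{J_l}(\xi_i)_-$ have means tending to infinity with $n$. Their variances are bounded by the Efron--Stein inequality, so they tend to infinity in probability. On the other hand, $\sum_{i\le N}|\xi_i|+\sum_l|\sum_{J_l}\xi_i|$ has mean at most $N+M_j$. For fixed $n$ all these series converge absolutely.

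We can therefore choose first $n_j>n_{j-1}$ and then $I_j=\{N+1,\dots,N'\}$ such that, for $n=n_j$,
\begin{equation}\label{eq:good}
P\Bigl(\min_{l,\pm}A_l^\pm>jS\Bigr)>1-1/j,
\end{equation}
where
\[
A_l^\pm=\sum_{i\in I_j\cap J_l}(\xi_i)_\pm,\qquad S=\sum_{i\notin I_j}|\xi_i|+\sum_l\Bigl|\sum_{i\in I_j\cap J_l}\xi_i\Bigr| .
\]
Assign the $l$-th interval to the indices in $I_j\cap J_l$. The event in \eqref{eq:good} does not depend on later choices.

\paragraph{The variance oscillates.}
Let $n=n_j$, and normalize $\varphi(0)=0$, so that $|f_i|\le1$. Let $\tau_l\in[0,1/M_j]$ be the increment of $\varphi$ over the $l$-th interval. For given $\varphi$, the maximum of $\sum_i\xi_if_i$ over the admissible $f$ differs by at most $S$ from
\[
\sum_l\tau_lA_l^+\quad(j\text{ odd}),\qquad\sum_l(1/M_j-\tau_l)A_l^-\quad(j\text{ even}).
\]
Put $t_j=1$ for odd $j$ and $t_j=0$ for even $j$. Comparing a maximizer $f$ with the choice $\varphi(z)=t_jz$ gives $|t(f)-t_j|\min A_l^\pm\le2S$. On the event in \eqref{eq:good}, every maximizer therefore satisfies $|t(f)-t_j|\le2/j$.

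Now resample one observation. As in \eqref{eq:incr}, the quantity $\sqrt n(V_n-t_j\xi_1)$ changes by at most $2$. It changes by at most $2/j$ if the old and the new observation are anchors and both samples lie in the event in \eqref{eq:good}. This fails with probability at most $2\eta+2/j$. The Efron--Stein inequality yields $\limsup_j\Var(V_{n_j}-t_j\xi_1)\le4\eta\le(2\sigma/5)^2$. Since $\Var\xi_1=\sigma^2$,
\[
\limsup_{j\text{ even}}\sqrt{\Var V_{n_j}}\le\tfrac25\sigma<\tfrac35\sigma\le\liminf_{j\text{ odd}}\sqrt{\Var V_{n_j}} .
\]
One observation changes $V_n$ by at most $n^{-1/2}$. So $P(|V_n-\E V_n|>t)\le2e^{-2t^2}$ by the bounded differences inequality (Boucheron et al., 2013, Thm.~6.2). If $V_n-b_n$ converged in distribution, then $\E V_n-b_n$ would be bounded and $\Var V_n$ would converge. Hence no such $b_n$ exist.

\paragraph{$V_n$ as a transport cost.}
Put $\kappa(i,k)=\max_\cF(f_i-f_k)\in[0,1]$. This cost vanishes on the diagonal and satisfies the triangle inequality. Let $\cF'=\{f:f_i-f_k\le\kappa(i,k)\text{ for all }i,k\}$. For a pair $(f,g)$ which is feasible for $\kappa$, the sequence $\tilde f_i=\inf_k\{\kappa(i,k)-g_k\}$ lies in $\cF'$ and satisfies $f\le\tilde f\le-g$. By duality, the $\kappa$-transport cost from $\hat q_n$ to $q$ equals $\max_{\cF'}(\hat q_n-q)(f)$.

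We have $\cF'=\cF$ by the classical lattice argument. The set $\cF$ is convex, invariant under adding constants, and compact modulo constants. So for $f\in\cF'$ and any $i,k$, some $f^{ik}\in\cF$ agrees with $f$ at $i$ and $k$. Then $f=\sup_i\inf_kf^{ik}$. All constraints defining $\cF$ are bounds on differences of two values of $(\varphi,f)$, so $\cF$ is closed under bounded suprema and infima. Thus $f\in\cF$, and the transport cost is $V_n/\sqrt n$.

\paragraph{The metric space.}
For b), let $\theta\colon C\to[0,1]$ be onto and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Attach a new point $x_i$ by an edge to a point of $\theta^{-1}(z_i)$. The edge has length $1$ for anchors and $\delta_i$ otherwise. The resulting metric space $E=C\cup\{x_i\}$ is compact, and $d(x_i,C)\to0$. For a), attach all $x_i$ to a single point by edges of length $1$, and put $\Lambda=1$.

In both cases $|f_i-f_k|\le\Lambda d(x_i,x_k)$ for $f\in\cF$; in b) this holds because $|f_i-\varphi(z_i)|$ is at most the length of the $i$-th edge. Let $E'$ be a disjoint copy of $E$, with points $y_i$. Then $(x_i,y_k)\mapsto\kappa(i,k)$ is $\Lambda$-Lipschitz for the sum metric. By McShane's extension theorem it extends to a $\Lambda$-Lipschitz function $\bar\kappa\colon E\times E'\to[0,1]$. With $L=\max(1,\operatorname{diam}E)$, define
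\[
d(x,y)=\bigl(L^p+\bar\kappa(x,y)/\Lambda\bigr)^{1/p},\qquad x\in E,\ y\in E' .
\]
These distances are at least $L$ and are $1$-Lipschitz in each variable. So $d$ is a metric on $\X=E\cup E'$, and it has the properties stated in a) or b). Finally,
\[
\sqrt n\,W_p^p(\hat r_n,s)=\sqrt n\,L^p+V_n/\Lambda,
\]
which proves the theorem. \qed

\end{document}
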